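# A Birthday-Bound Proof for Publicly-Detectable Watermarking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fairoze et al. watermark language model output by embedding a digital signature with rejection sampling. We give a short proof of their main theorem: the scheme is complete, sound, robust, and distortion-free. Following an idea of Dedić et al. from steganography, we replace the sampler's hash values by fresh coins, after which its output has exactly the model's distribution. Two union bounds pay for this replacement and also show that the sampler halts. The proof needs no concentration inequality and no pseudorandomness of the embedded string. It improves the distortion bound from about $2^{-\alpha/2}$ to $2^{-(1-o(1))\alpha}$, where $\alpha$ is the min-entropy of a block.

## 1 Introduction

A watermark lets the provider of a language model (LM) mark its output so that the text can be recognized later (Kirchenbauer et al., 2023; Christ et al., 2024). Usually the key that detects the mark can also forge it. Fairoze et al. (2025) separate these two abilities. Their generator signs a block of text and then resamples each subsequent block until its hash spells out the next piece of the encoded signature. Anyone with the public key can read off the signature and verify it.

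The hard part of their main theorem (Theorem 3.1 there) is that resampling does not visibly change the text. Their argument has three steps:

1. **Balance:** By Hoeffding's inequality, a random hash splits a fixed high-entropy distribution almost evenly.
2. **Masking:** A one-time pad makes the embedded bits pseudorandom, so the generator picks an apparently random side of each split.
3. **Composition:** A union bound extends balance to all distributions met during generation. This takes care, since those distributions depend on the hash through the blocks already accepted.

These steps describe the distribution of a block conditioned on its hash value. That prompts a question:

> *Can the theorem be proved without analyzing this conditional distribution at all?*

It can. The sampler chooses among its candidates by looking only at their hash values. Until a hash input repeats, those values are coins independent of the candidates, and a choice made by independent coins introduces no bias. This idea is due to Dedić et al. (2009), who used it for a secret-key stegosystem. Our contribution is to show that it replaces all three steps above. The resulting proof has the following features:

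1. **One estimate:** The entropy assumption enters only through a birthday bound, which serves all four properties.
2. **Arbitrary payload:** Nothing is required of the distribution of the embedded bits.
3. **No extra cases:** The same distortion argument covers adaptive prompts, several bits per block, and the fallback that plants errors.

We state explicitly some parameter conditions that the original leaves implicit. Appendix A.1 shows that the theorem fails without them.

## 2 Security Model

The model and definitions are those of Fairoze et al.

### 2.1 Preliminaries

We write $\parallel$ for concatenation and $\lambda$ for the security parameter. Tokens are bit strings of a fixed length. Given a prompt $\boldsymbol\rho$ and earlier output $\boldsymbol t$, the function $\mathsf{Model}(\boldsymbol\rho,\boldsymbol t)$ returns the distribution of the next token. The efficient algorithm $\mathsf{GenModel}_j(\boldsymbol\rho,\boldsymbol t)$ samples the next $j$ tokens one at a time from these distributions.

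A *block* consists of $\ell$ tokens and carries one symbol of $\Sigma=\{0,1\}^\beta$. An efficient code $(\mathsf{Encode},\mathsf{Decode})$ maps signatures into $\Sigma^{\lambda_c}$ and corrects any $\gamma_{\max}$ symbol errors. Responses have $n$ tokens. We put
$$L=\ell+\ell\cdot\lambda_c .$$
The quantities $n$, $L$, and $2^\beta$ are polynomially bounded in $\lambda$.

### 2.2 Assumptions

**Assumption 2.1 (Entropy).** For all $\boldsymbol\rho$ and $\boldsymbol t$, every value of $\mathsf{GenModel}_\ell(\boldsymbol\rho,\boldsymbol t)$ has probability at most $2^{-\alpha}$, where $\alpha=\omega(\log\lambda)$.

**Assumption 2.2 (Primitives).**

- The signature scheme $(\mathsf{Gen},\mathsf{Sign},\mathsf{Verify})$ is correct and unforgeable. That is, honest signatures verify, and a probabilistic polynomial-time (PPT) adversary with the public key and a signing oracle signs an unqueried message only with negligible probability.
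- $H_1$ is collision resistant, and $H_2$ is any efficient function into $\Sigma^{\lambda_c}$. Both may be random oracles, provided $H_1$ has $\omega(\log\lambda)$ output bits.
- $H_3$ is a random oracle into $\Sigma$, independent of the model and the other primitives.

### 2.3 Definitions

Below, keys come from $\mathsf{Setup}(1^\lambda)$. A run of $\mathsf{Watermark}$ that never halts counts as a failure of completeness and robustness.

**Definition 2.3.** A triple $(\mathsf{Setup},\mathsf{Watermark},\mathsf{Detect})$ is a *$(\delta_s,\delta_c,\delta_r,\varepsilon)$-publicly-detectable watermark* if it has four properties.

- **Completeness.** If $n\ge\delta_c$, then for every prompt $\boldsymbol\rho$, $\mathsf{Detect}$ accepts $\mathsf{Watermark}(\boldsymbol\rho)$ except with negligible probability.
- **Soundness.** Let a PPT adversary have the public key and oracle access to $\mathsf{Watermark}$. Only with negligible probability does it output an accepted text that shares no window of $\delta_s$ tokens with any oracle response.
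- **Robustness.** For every prompt, let an adversary edit the watermarked response while keeping some window of $\delta_r$ tokens intact. Then $\mathsf{Detect}$ accepts the result except with negligible probability.
- **Distortion-freeness.** For every PPT distinguisher $D$, which receives neither key, and all large $\lambda$,
$$\left|\Pr[D^{\mathsf{Model},\mathsf{GenModel}_n}(1^\lambda)=1]-\Pr[D^{\mathsf{Model},\mathsf{Watermark}}(1^\lambda)=1]\right|\le\varepsilon .$$

The soundness and robustness adversaries may query the hash functions. We also bound the advantage of distinguishers that are given this extra access.

## 3 Protocol

### 3.1 Technical Overview

A response is a sequence of *gadgets* of $L$ tokens each, followed by a short unmarked tail. A gadget has one message block and $\lambda_c$ blocks that carry its encoded signature. Each carrier block comes from one *call* to a rejection sampler. The call makes a series of *attempts*, each of which draws a *candidate* block and hashes it to a *label* in $\Sigma$. An attempt *hits* if its label equals the target symbol, and *misses* otherwise.

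We compare this generator with a *blind* one that draws each label uniformly at random instead of hashing. The blind generator samples exactly from the LM. The two behave identically until some hash input is queried twice, and entropy makes this unlikely.

### 3.2 Private Generation Algorithm

$\mathsf{Setup}$ samples $(\mathsf{sk},\mathsf{pk})\gets\mathsf{Gen}(1^\lambda)$ and a uniform $r\in\{0,1\}^\lambda$. The secret key is $(\mathsf{sk},r)$ and the public key is $(\mathsf{pk},r)$. The next two algorithms share their variables.

**Algorithm 1:** $\mathsf{Watermark}(\boldsymbol\rho)$

1. Let $\boldsymbol t$ be empty.
2. While $|\boldsymbol t|+L\le n$, produce a gadget:
   - Draw $u\gets\mathsf{GenModel}_\ell(\boldsymbol\rho,\boldsymbol t)$ and append it to $\boldsymbol t$.
   - Set $\sigma\gets\mathsf{Sign}_{\mathsf{sk}}(H_1(r\parallel u))$ and $\mathbf c\gets H_2(r\parallel u)\oplus\mathsf{Encode}(\sigma)$.
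   - Let $\mathbf m$ and $\mathbf z$ be empty, and set $\gamma\gets0$.
   - For $j=1,\dots,\lambda_c$, obtain $(x,y)\gets\mathsf{RejectSampleTokens}(c_j)$. Append $x$ to both $\boldsymbol t$ and $\mathbf m$, and append $y$ to $\mathbf z$.
3. Output $\boldsymbol t\parallel\mathsf{GenModel}_{n-|\boldsymbol t|}(\boldsymbol\rho,\boldsymbol t)$.

**Algorithm 2:** $\mathsf{RejectSampleTokens}(c)$

For $a=1,2,\dots$:

1. Draw $x_a\gets\mathsf{GenModel}_\ell(\boldsymbol\rho,\boldsymbol t)$.
2. Set $y_a\gets H_3(r\parallel\mathbf m\parallel x_a\parallel\mathbf z)$.
3. *(Fallback.)* If $a>a_{\max}$ and $\gamma<\gamma_{\max}$, increment $\gamma$ and return $(x_b,y_b)$, where $b\le a$ is the first index minimizing the Hamming distance from $y_b$ to $c$.
4. If $y_a=c$, return $(x_a,y_a)$.

### 3.3 Public Detection Algorithm

**Algorithm 3:** $\mathsf{Detect}(\boldsymbol t^*)$

Test each window of $L$ tokens in $\boldsymbol t^*$ as follows, and accept if any window passes.

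1. Split the window into blocks $u,v_1,\dots,v_{\lambda_c}$.
2. For $j=1,\dots,\lambda_c$, set $w_j\gets H_3(r\parallel v_1\cdots v_j\parallel w_1\cdots w_{j-1})$.
3. The window passes if $\mathsf{Verify}_{\mathsf{pk}}\big(H_1(r\parallel u),\ \mathsf{Decode}(H_2(r\parallel u)\oplus\mathbf w)\big)$ accepts.

**Relation to the published pseudocode.** We have corrected two off-by-one slips. The published loop test is strict, so it embeds nothing when $n=L$, and the published detector starts reading carrier blocks one token late.

There is one further difference. Algorithm 1 appends the label $y$ to $\mathbf z$, matching what the detector does. We call this *label chaining*. The published generator appends the target $c_j$, which we call *target chaining*. The two differ only after a fallback returns a miss. We treat both.

### 3.4 Formal Guarantees of the Construction

**Theorem 3.1 (Fairoze et al.).** *Under Assumptions 2.1 and 2.2, the scheme is an*
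$$\big(\ell,\ \ \ell+\ell\cdot\lambda_c,\ \ 2(\ell+\ell\cdot\lambda_c),\ \ \exp(-\Omega(\alpha))\big)$$
*publicly-detectable watermark. With label chaining, this holds for all $a_{\max}$ and $\gamma_{\max}$. It also holds with target chaining, where for completeness and robustness we assume that $\gamma_{\max}=0$ or $a_{\max}=\omega(2^\beta\log\lambda)$.*

The last condition covers the setting of the original completeness proof, which takes $\beta=1$ and allows $\lambda_c$ attempts. The theorem is the conjunction of Lemmas 3.2–3.5.

**Lemma 3.2 (Distortion-freeness).** *A PPT distinguisher with access to the hash functions that makes at most $q$ queries to $H_3$ has advantage at most $2^{-(1-o(1))\alpha}+q2^{-\lambda}$.*

Definition 2.3 has $q=0$, so $\varepsilon=\exp(-\Omega(\alpha))$. The bound keeps this form for every polynomial $q$ when $\alpha=O(\lambda)$.

*Proof.* Call an attempt *stale* if its input to $H_3$ has been queried before, by anyone. Call a run *$k$-bad* if some attempt is stale or some call misses $k$ times.

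**Claim 1 (Fresh Labels).** *Consider any experiment, even one that reveals the keys, with at most $N$ calls and at most $q$ other queries to $H_3$. Its run is $k$-bad with probability at most*
$$\eta_k=Nk(Nk+q)\,2^{-\alpha}+Ne^{-k/2^\beta}.$$

*Proof of Claim 1.* Sample each value of $H_3$ when it is first queried, and stop the run as soon as it becomes $k$-bad. A hit ends its call, so there are at most $Nk$ attempts. Condition on everything that precedes one of them.

At most $Nk+q$ inputs have been queried, and distinct candidates give distinct inputs. By Assumption 2.1, the attempt is stale with probability at most $(Nk+q)2^{-\alpha}$. Summing over attempts gives the first term.

An attempt that is not stale gets a uniform label. So the attempt is a non-stale miss with probability at most $1-2^{-\beta}$, and a given call has $k$ such misses with probability at most $(1-2^{-\beta})^k\le e^{-k/2^\beta}$. Summing over calls gives the second term. ∎

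Define the *blind* generator by replacing line 2 of Algorithm 2 with a fresh uniform draw $y_a\in\Sigma$.

*The blind generator samples from the LM.* Fix the keys, the hash functions, and everything that precedes a call. Draw the call's labels $y_1,y_2,\dots$ in advance. Almost surely one of them hits, and by lines 3–4 the labels alone determine which index is returned. The candidates are independent of the labels, so the candidate at that index has distribution $\mathsf{GenModel}_\ell(\boldsymbol\rho,\boldsymbol t)$. Message blocks and the tail are drawn from the LM directly.

Thus each piece of a response has the LM's distribution given the entire past, whatever the keys and hash functions are. The view of $D$ in the blind experiment is therefore distributed as with $\mathsf{GenModel}_n$, and it is independent of $r$.

*The real and blind runs rarely differ.* Run both experiments on the same coins. Whenever a real attempt is not stale, use the blind label as the new value of $H_3$. Every input hashed in an attempt begins with $r$, so the runs agree until an attempt is stale or $D$ queries $H_3$ on an input beginning with $r$.

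If the first such event is a stale attempt, then the real run is $k$-bad. If it is a query by $D$, then $D$ also makes that query in the blind run. This has probability at most $q2^{-\lambda}$, because the blind view is independent of $r$. Hence the advantage is at most $\eta_k+q2^{-\lambda}$.

Take $k=\lceil2^\beta\alpha\rceil$. Since $N$, $q$, and $2^\beta$ are polynomial and $\alpha=\omega(\log\lambda)$,
$$\eta_k\le\mathsf{poly}(\lambda)\cdot\alpha^2\,2^{-\alpha}=2^{-(1-o(1))\alpha}.\qquad∎$$

**Lemma 3.3 (Completeness).** *Except with negligible probability, $\mathsf{Watermark}$ halts and every gadget in its output passes the detector's test. In particular, the scheme is $L$-complete.*

*Proof.* For $k=2^\beta\lambda$, the bound $\eta_k$ is negligible, and a run that is not $k$-bad halts. Consider one of its gadgets under label chaining. By induction on $j$, the detector hashes the same input as the attempt returned by the $j$-th call, so $w_j$ is that attempt's label. Only a fallback can return a label other than the target, and a gadget has at most $\gamma_{\max}$ fallbacks. Hence $H_2(r\parallel u)\oplus\mathbf w$ differs from $\mathsf{Encode}(\sigma)$ in at most $\gamma_{\max}$ symbols. It decodes to $\sigma$, which verifies.

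Target chaining gives the same run if no fallback occurs. This is automatic when $\gamma_{\max}=0$. Otherwise take $k=\min(a_{\max},2^\beta\lambda)$. Then $\eta_k$ is still negligible, and in a run that is not $k$-bad every call hits before it can fall back.

Finally, a response of length $n\ge L$ contains a gadget. ∎

The last two arguments are those of Fairoze et al., with the running time and the alignment made explicit.

**Lemma 3.4 (Soundness).** *The scheme is $\ell$-sound.*

*Proof.* Let $\mathcal A$ be a soundness adversary. A signature forger, given $\mathsf{pk}$, chooses $r$, simulates $H_3$, and runs $\mathcal A$. It answers watermarking queries using its signing oracle, and gives up if a call misses $2^\beta\lambda$ times. It therefore runs in polynomial time, and by Claim 1 it gives up with negligible probability.

If $\mathcal A$ wins, the detector finds a block $u^*$ in its output together with a valid signature on $H_1(r\parallel u^*)$. The forger requested signatures only on values $H_1(r\parallel u)$ with $u$ a message block of some response. Every such $u$ differs from $u^*$, since a winning output shares no $\ell$-token window with a response. So the forger holds either a collision in $H_1$ or a signature on an unqueried message. Both events have negligible probability by Assumption 2.2. ∎

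**Lemma 3.5 (Robustness).** *The scheme is $2L$-robust.*

*Proof.* Number positions from $0$, and let $[s,s+2L)$ be the preserved window. For $j=\lceil s/L\rceil$ we have
$$s\le jL\qquad\text{and}\qquad(j+1)L<s+2L\le n .$$
Thus $[jL,(j+1)L)$ is a gadget inside that window. Except with negligible probability, all gadgets pass the test, by Lemma 3.3. The test reads nothing outside the gadget and $\mathsf{Detect}$ tries every position, so the edited text is accepted. ∎

## 4 Related Work

### 4.1 Watermarking Schemes

The construction, definitions, and theorem belong to Fairoze et al. (2025). Their balance estimate gives a bias of order $\sqrt\alpha\,2^{-\alpha/2}$ per block, and Lemma 3.2 doubles the exponent. Lin et al. (2026) use their embedding as a building block and combine it with signatures that tolerate substitutions.

Christ et al. (2024) introduced the undetectability notion on which distortion-freeness is modeled. They too use entropy to keep oracle inputs from repeating. Bahri and Wieting (2024) and Yossef et al. (2026) select among independent candidates by keyed scores. They adjust the selection for duplicates so that the distribution of a single output is preserved. Our blind generator rests on the same principle, that independent scores do not bias the selected sample.

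### 4.2 Linguistic Steganography

Cachin (1998) and Hopper et al. (2002) used rejection sampling for provably secure steganography. The closest precedent for our proof is the analysis of the stateless stegosystem STL by Dedić et al. (2009). For $l$ documents of min-entropy $h$, each carrying $w$ bits, they obtain insecurity close to $l^22^{-h+2w}$. We take from them both the passage to fresh coins and the treatment of repeated draws and long loops as failures.

Their theorem concerns a secret pseudorandom function and does not address a public oracle or the closest-label fallback. We do not invoke it. A fixed cutoff $k$ lets us bound the failures directly, and a single identical-until-bad comparison, in the style of Bellare and Rogaway (2006), completes the argument.

## 5 Conclusion

The watermark of Fairoze et al. is distortion-free because its sampler reads only labels, and labels are fresh coins until an input repeats. The bound on that event also gives the termination needed for the other three properties. As a by-product, the theorem remains true if the mask $H_2$ is removed.

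**Limitations and future work.** Like the original, this proof is in the random oracle model and is asymptotic. It gives no useful numerical bound for blocks with only a few bits of entropy, where repeats are common and the mask may well matter. A sharp analysis of that regime would be useful for implementations.

## A Extra Discussion

The proof of Theorem 3.1 does not use this appendix.

### A.1 Why the Parameter Conditions Are Needed

**Superlogarithmic entropy.** Let tokens be fair bits, with $\ell=\alpha=\Theta(\log\lambda)$, $\beta=1$, $\gamma_{\max}=0$, and deterministic signing. Once the keys and hashes are fixed, the first block $u$ determines the value that $H_3(r\parallel x)$ must take on the second block $x$. With probability at least $1/2$, the function $H_3(r\parallel\cdot)$ is not constant on blocks, and then some pair $(u,x)$ never opens a response. Among $\lambda4^\alpha$ unwatermarked responses, all $4^\alpha$ pairs occur except with probability $4^\alpha e^{-\lambda}$. Testing for this gives advantage at least $1/2-\mathsf{negl}(\lambda)$ in polynomial time.

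**The guessing term for public hashes.** Let $H_2$ be a random oracle and let $\gamma_{\max}=0$. Use a code whose codewords are efficiently recognizable and form a fraction $\theta\le1/2$ of all words. A distinguisher guesses $r$, extracts $H_2(r\parallel u)\oplus\mathbf w$ from one gadget using its guess, and checks for a codeword. On unwatermarked text, or with a wrong guess, the check succeeds with probability $\theta$. On watermarked text with the right guess, it always succeeds. Allowing for runs that do not halt, the advantage is at least $2^{-\lambda-1}-2^{-(1-o(1))\alpha}$. So when $\alpha=\omega(\lambda)$, no bound $\exp(-\Omega(\alpha))$ holds against distinguishers with hash access.

**The attempt limit under target chaining.** Let $\beta=1$, $n=L$, $\gamma_{\max}\ge1$, and $a_{\max}=O(\log\lambda)$. The first call returns a miss with probability at least $2^{-a_{\max}-1}-\mathsf{negl}(\lambda)$, which is non-negligible. Each of the detector's subsequent inputs to $H_3$ then differs from all of the generator's inputs, either in length or in the first chained bit. So $w_2,\dots,w_{\lambda_c}$ are fresh uniform bits.

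The probability that this happens and the detector accepts is at most twice the success probability of a forger that samples $u$ and decodes a uniformly random word. That probability is negligible, so completeness fails.

### A.2 Periods of Low Entropy

Fairoze et al. also observe that the code can absorb a few blocks that violate Assumption 2.1. Our argument gives this too. Say that a call is *weak* if its candidate distribution has min-entropy below $\alpha$, and suppose that no gadget ever has more than $\gamma_{\max}$ weak calls. With label chaining and a polynomial $a_{\max}=\omega(2^\beta\log\lambda)$, Lemmas 3.3 and 3.5 still hold.

Their proofs use entropy only to show halting. Take $k=a_{\max}$, and let only attempts in non-weak calls make a run bad. Until the run is bad, non-weak calls end with a hit and leave $\gamma$ unchanged. Each weak call therefore starts with $\gamma<\gamma_{\max}$ and ends within $k+1$ attempts. The two union bounds of Claim 1 show that the run is bad with probability at most
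$$N^2(k+1)^2\,2^{-\alpha}+Ne^{-k/2^\beta},$$
which is negligible. Every other run halts.
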